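\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\hw}{\hat{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eo}{\varepsilon^{\circ}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Best Rate Obtainable from Relaxed Proximal Point Iterates for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a monotone variational inequality can be solved with $N+1$ proximal steps. For the relaxed proximal point algorithm with parameter $\lambda\in(0,2)$, Gu and Yang proved that the uniform average of the iterates has the exact worst case rate $1/(2\lambda N+4)$. We show that changing a single weight in the average gives the rate $1/\bigl(2\lambda N+2+2\sqrt{1+\lambda(2-\lambda)N}\bigr)$, which is strictly better for every $N\geq1$ and every $\lambda$. We then prove that the best rate obtainable from these iterates, by any rule whatever, is
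\[
\frac{1}{2\lambda N+2\sqrt{\lambda(2-\lambda)N}+\Theta(\log N)}.
\]
Finally, we allow the iterates themselves to be chosen freely. For randomized methods with adaptive proximal step sizes of total length $\Gamma$, the minimax rate is shown to be exactly $1/(4\Gamma)$, even if any fixed number of evaluations of the mapping is granted in addition.
\end{abstract}

\section{Introduction}

The \emph{Proximal Point Algorithm} (PPA) of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} underlies many splitting methods, and their ergodic rates are often derived from that of the relaxed PPA, see, e.g., \cite{HY12,GHY14}. Guided by the performance estimation approach of Drori and Teboulle \cite{DT14}, Gu and Yang \cite{GY19} found the exact ergodic rate $\frac1{2(\lambda N+2)}$ of the relaxed PPA for monotone variational inequalities. Their result is exact for one algorithm and one way of averaging. It leaves open whether the same iterates contain a better point, and what other algorithms can do with the same subproblems.

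Related work has gone in two directions. The first keeps the algorithm. Gao et al.\ \cite{GKG19} showed that increasing weights preserve the $O(1/N)$ order of several primal-dual methods. For convex minimization, Wang et al.\ \cite{WMYZ24}, building on Teboulle and Vaisbourd \cite{TV23}, obtained tight last-iterate bounds for the relaxed PPA; these rely on function values, which a variational inequality does not have. The second direction changes the algorithm. The accelerated PPA of Kim \cite{Kim21} and the Halpern iteration analyzed by Lieder \cite{Lie21} reduce the residual at the rate $O(1/N)$, and Park and Ryu \cite{PR22} proved that they are exactly optimal for the residual among deterministic methods with a fixed resolvent, see also \cite{JSY26,CSYZZ26}. For gap-type measures, the best factor known to us after $N+1$ steps is $\frac1{4(N+1)}$. It is the limit of the bound in \cite{GY19} as $\lambda\to2$, and it was also obtained for the saddle gap of the accelerated PPA in \cite[Appendix D.2]{BUGDT26}. The ergodic convergence of the case $\lambda=2$ is studied in \cite{CSYZZ25}.

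This paper addresses both questions, in the measure used in \cite{GY19}. First, we give an explicit average of the relaxed PPA iterates whose exact rate is strictly better than that of \cite{GY19} for all $N\ge1$ and $\lambda\in(0,2)$, at no extra cost (Theorem~\ref{thm:explicit}). Second, we show that the reciprocal of the best rate over all output rules is
\[
2\lambda N+2\sqrt{\lambda(2-\lambda)N}+\Theta(\log N)
\]
(Theorem~\ref{thm:main}). Thus the explicit average is optimal in the first two terms, constants included. Third, we prove that no method, deterministic or randomized, improves on $\frac1{4(N+1)}$. This remains true if the method distributes a total step size $N+1$ adaptively over any fixed number of steps (Theorem~\ref{thm:all}).

Section~2 recalls the algorithm and the known rate. Section~3 formulates the performance estimation problem for output rules. A lower bound is constructed in Section~4, and matching upper bounds are proved in Section~5. Section~6 treats arbitrary methods, and Section~7 concludes.

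\section{The relaxed PPA and its known rate}

Let $F:\R^n\to\R^n$ be monotone and continuous, and let $\Omega\subseteq\R^n$ be nonempty, closed and convex. The problem $\mathrm{VI}(F,\Omega)$ asks for $w^*\in\Omega$ with $\ip{w-w^*}{F(w^*)}\ge0$ for all $w\in\Omega$, or equivalently, with $\ip{w^*-w}{F(w)}\le0$ for all $w\in\Omega$. Fix a symmetric positive definite matrix $H$. Algorithm~\ref{alg} describes the \emph{Relaxed PPA} (RPPA) with step sizes $\gamma_k>0$ and relaxation parameters $\lambda_k\in(0,2]$. By the \emph{standard} RPPA we mean the case $\gamma_k\equiv1$, $\lambda_k\equiv\lambda\in(0,2)$.

\begin{algorithm}
\caption{Iteration $k$ of the RPPA}
\label{alg}
\smallskip
\textbf{PPA step:} find $\tw_k\in\Omega$ such that
\begin{equation}\label{ppa}
\ip{w-\tw_k}{\gamma_kF(\tw_k)+H(\tw_k-w_k)}\ge0,\quad\forall w\in\Omega.
\end{equation}
\textbf{Relaxation step:} set $w_{k+1}=w_k+\lambda_k(\tw_k-w_k)$.
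\smallskip
\end{algorithm}

The result to be improved is the following. It is not used in our proofs.

\begin{theorem}[Gu and Yang {\cite[Section 4 and Theorem 5.1]{GY19}}]\label{thm:GY}
For the standard RPPA and $N\ge1$, the point $\bar w_N=\frac1{N+1}\sum_{k=0}^N\tw_k$ satisfies
\[
\ip{\bar w_N-w}{F(w)}\le\frac{\|w-w_0\|_H^2}{2(\lambda N+2)},\quad\forall w\in\Omega,
\]
and no smaller factor is valid for $\bar w_N$ on all problems.
\end{theorem}

\section{Performance estimation for output rules}

For $\hw\in\Omega$, define the performance measure factor
\[
\cE(\hw)=\inf\bigl\{\varepsilon\ge0 \;\big|\; \ip{\hw-w}{F(w)}\le\varepsilon\|w-w_0\|_H^2\ \text{ for all } w\in\Omega\bigr\}\in[0,\infty].
\]
An \emph{output rule} selects a point $\hw\in\Omega$ from the knowledge of $\Omega$, $H$ and the points $w_0,\tw_0,\dots,\tw_N$ of the standard RPPA. It may be nonlinear and randomized. The best rate obtainable from the iterates is
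\[
\eo(N)=\inf_{\text{output rules}}\ \sup_{n,\,F,\,\Omega,\,H,\,w_0}\ \mathbb{E}\,\cE(\hw).
\]
Theorem~\ref{thm:GY} gives $1/\eo(N)\ge2\lambda N+4$. Throughout, we write
\[
\beta=\frac{2-\lambda}{\lambda},\qquad \sigma=\sqrt{\lambda(2-\lambda)N}=\lambda\sqrt{\beta N}.
\]
In asymptotic statements $\lambda$ is fixed and $N\to\infty$. Implied constants, and the meaning of ``large $N$'', depend only on $\lambda$. Logarithms are natural.

\subsection{Basic relations}

Replacing $w$ by $H^{1/2}w$ and $F$ by $H^{-1/2}F(H^{-1/2}\,\cdot)$, we assume $H=I$ in all proofs. Put
\[
g_k=\frac{w_k-\tw_k}{\gamma_k},\qquad f_k(w)=\ip{\tw_k-w}{g_k}\quad(w\in\R^n),
\]
so that $w_{k+1}=w_k-\lambda_k\gamma_kg_k$. By monotonicity and \eqref{ppa},
\begin{equation}\label{gapf}
\ip{\tw_k-w}{F(w)}\le\ip{\tw_k-w}{F(\tw_k)}\le f_k(w),\quad\forall w\in\Omega.
\end{equation}
Expanding the square gives, for all $t\in\R$ and $w\in\R^n$,
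\begin{equation}\label{energy}
\|w_k-w\|^2-\|w_k-tg_k-w\|^2=2tf_k(w)+t(2\gamma_k-t)\|g_k\|^2.
\end{equation}

The following monotonicity of the residuals is standard; we include its short proof.

\begin{lemma}\label{lem:res}
If $|1-\lambda_k|\gamma_k\le\gamma_{k+1}$, then $\|g_{k+1}\|\le\|g_k\|$. For the standard RPPA,
\begin{equation}\label{res}
\|g_k\|^2-\|g_{k+1}\|^2\ge\beta\|g_k-g_{k+1}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Adding two instances of \eqref{ppa} and using monotonicity gives $\ip{\tw_k-\tw_{k+1}}{g_k-g_{k+1}}\ge0$. Here $\tw_k-\tw_{k+1}=ag_k+bg_{k+1}$ with $a=(\lambda_k-1)\gamma_k$ and $b=\gamma_{k+1}$. The inequality therefore reads
\[
(a+b)\bigl(\|g_k\|^2-\|g_{k+1}\|^2\bigr)\ge(b-a)\|g_k-g_{k+1}\|^2.
\]
Both claims follow if $-b<a\le b$. If $a=-b$, it gives $g_k=g_{k+1}$.
\end{proof}

\subsection{From sequences to lower bounds}

To bound $\eo(N)$ from below, it suffices to exhibit one sequence of points. The device of prescribing an orbit and then extending the mapping is classical, see Genel and Lindenstrauss \cite{GL75}; see also \cite{RTBG20} for operator interpolation and \cite{BT26} for a recent construction of firmly nonexpansive orbits. We use Kirszbraun's theorem \cite{Kir34}: a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same Lipschitz constant.

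\begin{lemma}\label{lem:interp}
Let $w_0,\dots,w_{N+1}$ be points of a real Hilbert space. For $0\le k\le N$, put $g_k=(w_k-w_{k+1})/\lambda$ and $\tw_k=w_k-g_k$. Suppose that, for some $\varphi>0$,
\[
\ip{\tw_i-\tw_j}{g_i-g_j}>0\quad(i\ne j),\qquad \ip{\tw_k}{g_k}\ge\varphi\quad(0\le k\le N).
\]
Then $\eo(N)\ge\varphi/\|w_0\|^2$.
\end{lemma}

\begin{proof}
Let $n\ge N+3$, let $e\in\R^n$ be a unit vector, and identify the span of the points with a subspace of $e^\perp$. For $0<\delta<\varphi$, add the pair $(\tw_*,g_*)=\bigl(-\delta e,\frac{\varphi-\delta}{\delta}e\bigr)$. Then
\[
\ip{\tw_k-\tw_*}{g_k-g_*}=\ip{\tw_k}{g_k}-(\varphi-\delta)>0.
\]
Hence the map $\tw_i+g_i\mapsto\tw_i-g_i$, $i\in\{0,\dots,N,*\}$, is well defined and has a Lipschitz constant less than one. Extend it to a contraction $T$ of $\R^n$. Then $J=(I+T)/2$ is a bi-Lipschitz bijection of $\R^n$, and $F=J^{-1}-I$ is Lipschitz with $F(\tw_i)=g_i$. It is monotone because
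\[
4\ip{Jy-Jy'}{F(Jy)-F(Jy')}=\|y-y'\|^2-\|Ty-Ty'\|^2.
\]

Let $C$ be the convex hull of $\tw_0,\dots,\tw_N$, and let $P_C$ be the projection onto $C$. For $t\ge0$, the mapping $F_t=F+t(I-P_C)$ is monotone and Lipschitz, and it agrees with $F$ on $C$. So the standard RPPA for $\mathrm{VI}(F_t,\R^n)$ generates the given sequence, and the law of the output $\hw$ does not depend on $t$.

If $\hw\notin C$, then $w=(\hw+P_C\hw)/2$ satisfies
\[
\ip{\hw-w}{F_t(w)}=\ip{\hw-w}{F(w)}+\tfrac t4\|\hw-P_C\hw\|^2\to\infty\quad(t\to\infty).
\]
By Fatou's lemma, a rule that leaves $C$ with positive probability has an infinite worst case. Otherwise, take $t=0$. For $\hw\in C$ we have $\ip{\hw-\tw_*}{F(\tw_*)}=\varphi-\delta$, and so $\cE(\hw)\ge(\varphi-\delta)/(\|w_0\|^2+\delta^2)$. Let $\delta\to0$.
\end{proof}

\section{A lower bound for $\eo(N)$}

Our sequence is sampled from a curve whose squared norm grows linearly and whose speed is nearly constant. In the plane, the involute of a circle has these properties, but it winds around the origin, which destroys monotonicity between distant points. We therefore replace the circle of directions by the curve
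\[
u(\theta)=(2/\pi)^{1/4}\exp\bigl(-(\,\cdot-\theta)^2\bigr)\in L^2(\R),\qquad \ip{u(\theta_1)}{u(\theta_2)}=e^{-(\theta_2-\theta_1)^2/2}.
\]
Let a dot denote $d/d\theta$. Differentiating the kernel shows that
\begin{equation}\label{kernel}
\|u\|=\|\dot u\|=1,\qquad\|\ddot u\|^2=3,\qquad\ip{u}{\dot u}=\ip{\dot u}{\ddot u}=0.
\end{equation}

Let $0<\kappa\le1$, and let $\bar s>\kappa$ satisfy $\kappa\log(\bar s/\kappa)\le1$. For $s\in[\kappa,\bar s]$, define
\[
r=\sqrt{1+2s},\qquad v=\sqrt{1+\kappa\log(s/\kappa)},\qquad q=\sqrt{v^2-r^{-2}},\qquad\theta(s)=\int_\kappa^s\frac{q}{r},
\]
and $y(s)=r(s)\,u(\theta(s))$. Since $r'=1/r$, we have
\begin{equation}\label{curve}
y'=r^{-1}u+q\dot u,\qquad\|y\|^2=1+2s,\qquad\|y'\|^2=v^2\le2.
\end{equation}

\begin{lemma}\label{lem:curve}
For $\kappa\le s_1<s_2\le\bar s$,
\[
\ip{y(s_2)-y(s_1)}{y'(s_2)-y'(s_1)}>\frac{\kappa}{70}\,\|y'(s_2)-y'(s_1)\|^2.
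\]
\end{lemma}

\begin{proof}
Call the left-hand side $M$ and the squared norm on the right $E$. Subscripts denote values at $s_1$ and $s_2$. Put
\[
\alpha=\theta_2-\theta_1,\qquad\rho=e^{-\alpha^2/2},\qquad L=(s_2-s_1)\log(s_2/s_1)>0.
\]

\emph{A lower bound for $M$.} We have $\ip{u_1}{u_2}=\rho$, $\ip{\dot u_1}{u_2}=\alpha\rho=-\ip{u_1}{\dot u_2}$ and $\ip{y}{y'}=1$. Hence
\begin{align}
M&=2-\rho\Bigl[\frac{r_1}{r_2}+\frac{r_2}{r_1}+\alpha(r_2q_1-r_1q_2)\Bigr]\notag\\
&=2-\rho(2+\alpha^2)+\rho\Bigl[\alpha(\alpha+r_1q_2-r_2q_1)-\frac{(r_2-r_1)^2}{r_1r_2}\Bigr].\label{M}
\end{align}
As a function of $r$, the positive quantity $q^2=1-r^{-2}+\kappa\log\frac{(r-1)(r+1)}{2\kappa}$ is increasing and concave, and hence so is $q$. Since $d\theta=q\,dr$, it follows that $\alpha\ge\frac12(r_2-r_1)(q_1+q_2)$. This in turn gives
\[
\alpha+r_1q_2-r_2q_1\ge\tfrac12(r_1+r_2)(q_2-q_1)\ge0.
\]
Multiplying the last two inequalities, we get
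\[
\alpha(\alpha+r_1q_2-r_2q_1)\ge\frac{(r_2^2-r_1^2)(q_2^2-q_1^2)}4
=\frac{\kappa L}{2}+\frac{(r_2^2-r_1^2)^2}{4r_1^2r_2^2}
\ge\frac{\kappa L}2+\frac{(r_2-r_1)^2}{r_1r_2}.
\]
Thus \eqref{M} yields
\begin{equation}\label{Mlow}
M\ge\chi(\alpha)+\tfrac12\rho\kappa L,\qquad\text{where }\chi(\alpha)=2-(2+\alpha^2)e^{-\alpha^2/2}.
\end{equation}
Note that $\chi(0)=0$ and $\chi'(\alpha)=\alpha^3e^{-\alpha^2/2}\ge0$.

\emph{An upper bound for $E$.} Differentiating \eqref{curve} gives
\[
y''=-r^{-3}u+q'\dot u+\frac qr\bigl(r^{-1}\dot u+q\ddot u\bigr).
\]
The first term has norm at most $1/\sqrt{2s}$. For the second, we use $qq'=r^{-4}+\kappa/(2s)$ and $q\ge\sqrt{2s}/r$. As $r/s$ is decreasing in $s$, they give
\[
0\le q'\le\frac1{\sqrt{2s}}\Bigl(r^{-3}+\frac{\kappa r}{2s}\Bigr)\le\frac1{\sqrt{2s}}\Bigl(1+\frac{\sqrt{1+2\kappa}}2\Bigr)\le\frac2{\sqrt{2s}}.
\]
By \eqref{kernel}, the third term has norm at most $\sqrt3\,v^2/r\le2\sqrt3/\sqrt{2s}$. Since $(3+2\sqrt3)^2<42$, we obtain $\|y''\|^2\le21/s$. The Cauchy--Schwarz inequality then gives $E\le21L$. Also $E\le8$ by \eqref{curve}.

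\emph{Conclusion.} If $\alpha\le1$, then $\rho>0.6$, and \eqref{Mlow} gives $M>0.3\,\kappa L\ge\kappa E/70$. If $\alpha>1$, it gives $M\ge\chi(1)>0.18>8/70\ge\kappa E/70$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\lambda\in(0,2)$,
\[
1/\eo(N)\le2\lambda N+2\sqrt{\lambda(2-\lambda)N}+O(\log N).
\]
\end{theorem}

\begin{proof}
Choose
\[
h=(\beta N)^{-1/2},\qquad\kappa=35\beta h,\qquad s_k=\kappa+(N+1-k)h\quad(0\le k\le N+1),
\]
and $\bar s=s_0$. Then $V:=1+\kappa\log(\bar s/\kappa)=1+O(h\log N)$, so the conditions on $\kappa$ and $\bar s$ hold for large $N$. Let $w_k=y(s_k)$, and define $g_k$ and $\tw_k$ as in Lemma~\ref{lem:interp}. To check its hypotheses we use the identity
\begin{equation}\label{ident}
2\lambda\ip{a-g}{g}=\|a\|^2-\|b\|^2-\beta\|a-b\|^2,\qquad\text{where }g=(a-b)/\lambda.
\end{equation}

For $i\ne j$, let $z(\tau)=y(s_{i+1}+\tau)-y(s_{j+1}+\tau)$, $0\le\tau\le h$. By Lemma~\ref{lem:curve} and the Cauchy--Schwarz inequality,
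\[
\|z(h)\|^2-\|z(0)\|^2=2\int_0^h\ip{z}{z'}>\frac{\kappa}{35}\int_0^h\|z'\|^2\ge\beta\|z(h)-z(0)\|^2.
\]
By \eqref{ident} with $a=z(h)$ and $b=z(0)$, this says that $\ip{\tw_i-\tw_j}{g_i-g_j}>0$.

Next, \eqref{ident} with $a=w_k$ and $b=w_{k+1}$, together with \eqref{curve}, gives $2\lambda\ip{\tw_k}{g_k}\ge2h-\beta h^2V$. So Lemma~\ref{lem:interp} applies for large $N$ with $\varphi=\frac h\lambda(1-\frac12\beta hV)$. Since $\|w_0\|^2=1+2s_0$, we conclude that
\begin{align*}
\frac1{\eo(N)}&\le\lambda\,\frac{2N+h^{-1}+2+70\beta}{1-\frac12\beta hV}
=\lambda\bigl(2N+h^{-1}+O(1)\bigr)\Bigl(1+\frac{\beta h}2+O(h^2\log N)\Bigr)\\
&=2\lambda N+\lambda\bigl(h^{-1}+\beta hN\bigr)+O(\log N).
\end{align*}
Finally, $\lambda h^{-1}=\lambda\beta hN=\sigma$.
\end{proof}

\section{Optimal ergodic convergence rate over all output rules}

\subsection{An explicit average}

The first two terms in Theorem~\ref{thm:lower} are reached by enlarging the weight of the last point. The proof combines decreasing residuals with a completed square at the last step, as is done for function values in \cite{TV23,WMYZ24}. It also covers varying parameters.

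\begin{theorem}\label{thm:explicit}
Let the points $\tw_k$ be generated by Algorithm~\ref{alg}. Suppose either that $|1-\lambda_k|\gamma_k\le\gamma_{k+1}$ for all $k<N$, or that $\lambda_k=2$ for all $k<N$. Define
\[
t_k=\lambda_k\gamma_k\quad(k<N),\qquad t_N=\gamma_N+\Bigl(\gamma_N^2+\sum_{k<N}\lambda_k(2-\lambda_k)\gamma_k^2\Bigr)^{1/2},\qquad A=\sum_{k=0}^Nt_k.
\]
Then $\hw_N=A^{-1}\sum_{k=0}^Nt_k\tw_k$ satisfies $\cE(\hw_N)\le\frac1{2A}$, with equality for a one-dimensional problem. In particular, for the standard RPPA,
\begin{equation}\label{new}
\ip{\hw_N-w}{F(w)}\le\frac{\|w-w_0\|_H^2}{2\bigl(\lambda N+1+\sqrt{1+\lambda(2-\lambda)N}\bigr)},\quad\forall w\in\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Let $c_k=t_k(2\gamma_k-t_k)$. Then $c_k\ge0$ for $k<N$, and $t_N$ is chosen so that $\sum_{k=0}^Nc_k=0$. Summing \eqref{energy} with $t=t_k$ over $k=0,\dots,N$ gives
\[
2\sum_{k=0}^Nt_kf_k(w)=\|w_0-w\|^2-\|w_N-t_Ng_N-w\|^2-\sum_{k<N}c_k\bigl(\|g_k\|^2-\|g_N\|^2\bigr).
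\]
Under the first hypothesis the last sum is nonnegative by Lemma~\ref{lem:res}, and under the second it vanishes. By \eqref{gapf}, $2A\ip{\hw_N-w}{F(w)}\le\|w_0-w\|^2$ for all $w\in\Omega$.

For equality, take $F\equiv1$, $w_0=0$ and $\Omega=[-R,R]$ with $R$ large. Then $g_k=1$ for all $k\le N$, and every inequality above is an equality at $w=-A$.
\end{proof}

The square root in \eqref{new} exceeds one, so \eqref{new} is strictly stronger than Theorem~\ref{thm:GY} for all $N\ge1$ and $\lambda\in(0,2)$. For example, if $\lambda=1$ and $N=8$, the factor drops from $1/20$ to $1/24$. The point $\hw_N$ is formed from a running sum and the current iterate, so $N$ need not be known in advance.

\subsection{The logarithmic term}

We now show that the error term in Theorem~\ref{thm:lower} has the right order. The reason is that the residuals $g_k$ must keep changing along a nearly worst sequence, and by \eqref{res} every change shortens them.

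\begin{lemma}\label{lem:log}
Let $R=2\lambda N+2\sigma+\frac{2-\lambda}{480}\log N$. For large $N$, every run of the standard RPPA satisfies
\[
\min_{0\le k\le N}f_k(w)\le\|w-w_0\|^2/R,\quad\forall w\in\R^n.
\]
\end{lemma}

\begin{proof}
We may assume that the minimum is positive. We use only the recursion and the relations \eqref{energy} and \eqref{res}, which are invariant under translation and scaling. So assume that $w=0$ and that the minimum of the numbers $f_k=f_k(0)$ is one. We must prove that
\[
X:=\|w_0\|^2-2\lambda N-2\sigma\ge\tfrac{2-\lambda}{480}\log N,
\]
and we may suppose that $X\le\log N$.

Let $G=\|g_N\|^2$. From $\ip{\tw_N}{g_N}\ge1$ we get $G>0$ and $\|w_N\|^2\ge\|\tw_N\|^2\ge1/G$. Summing \eqref{energy} with $t=\lambda$ over $k<N$ therefore gives
\begin{equation}\label{X}
X\ge\frac{(1-\sigma G)^2}{G}+2\lambda\sum_{k<N}(f_k-1)+\lambda(2-\lambda)\sum_{k<N}\bigl(\|g_k\|^2-G\bigr).
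\end{equation}
All the summands are nonnegative. If $\sigma G\notin[\frac12,2]$, the first term is at least $\sigma/2$, which is impossible for large $N$. Thus $\frac1{2\sigma}\le G\le\frac2\sigma$. It also follows from \eqref{X} that
\[
0\le\psi_k:=\ip{w_k}{g_k}=f_k+\|g_k\|^2=O(\log N)\qquad(k<N),
\]
and from \eqref{energy} that
\[
\|w_k\|^2\le\|w_0\|^2-2\lambda k\le2\lambda(N-k)+2\sigma+\log N.
\]

Let $m$ be a power of two in $[N^{2/3},N/4]$, and let $I_m=\{N-2m,\dots,N-m-1\}$. For large $N$, uniformly in $m$, the preceding bounds give $\psi_{N-2m}\le\lambda mG/2$ and $\|w_{k+1}\|^2\le5\lambda m$ for $k\in I_m$. Summing the identity
\[
\lambda\|g_k\|^2=\psi_k-\psi_{k+1}-\ip{w_{k+1}}{g_k-g_{k+1}}
\]
over $I_m$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\lambda mG\le\frac{\lambda mG}2+m\sqrt{5\lambda}\,\Bigl(\sum_{k\in I_m}\|g_k-g_{k+1}\|^2\Bigr)^{1/2}.
\]
Hence $\sum_{k\in I_m}\|g_k-g_{k+1}\|^2\ge\lambda G^2/20\ge\lambda/(80\sigma^2)$.

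The sets $I_m$ are disjoint and lie in $[N/2,N)$. There are at least $\frac13\log_2N-3$ of them, which exceeds $\frac13\log N$ for large $N$. By \eqref{res},
\[
\|g_k\|^2-G\ge\frac{(2-\lambda)\log N}{240\,\sigma^2}\qquad(0\le k\le N/2).
\]
There are at least $N/2$ such indices, so the last term of \eqref{X} is at least $\frac{2-\lambda}{480}\log N$.
\end{proof}

To turn this into an output rule, we choose the weights after the run, in the manner of the accuracy certificates of Nemirovski et al.\ \cite{NOR10}.

\begin{theorem}\label{thm:main}
For every $\lambda\in(0,2)$ there is a constant $C_\lambda$ such that, for all large $N$,
\[
\frac{2-\lambda}{480}\log N\ \le\ \frac1{\eo(N)}-2\lambda N-2\sqrt{\lambda(2-\lambda)N}\ \le\ C_\lambda\log N.
\]
\end{theorem}

\begin{proof}
The second inequality is Theorem~\ref{thm:lower}. For the first, take $R$ from Lemma~\ref{lem:log}, and let $a=(a_0,\dots,a_N)$ minimize the convex quadratic function
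\[
\Phi(a)=\sum_{k=0}^Na_kf_k(w_0)+\frac R4\Bigl\|\sum_{k=0}^Na_kg_k\Bigr\|^2
\]
over the unit simplex. Since $\Phi$ depends only on the iterates, $\hw=\sum_ka_k\tw_k$ defines an output rule.

The concave function $w\mapsto\sum_ka_kf_k(w)-\|w-w_0\|^2/R$ attains its maximum at $w'=w_0-\frac R2\sum_ka_kg_k$. Moreover, $\partial\Phi/\partial a_k=f_k(w')$. The optimality of $a$ and Lemma~\ref{lem:log} thus give
\[
\sum_ka_kf_k(w')=\min_kf_k(w')\le\|w'-w_0\|^2/R.
\]
So the maximum is nonpositive, and \eqref{gapf} yields $\cE(\hw)\le1/R$.
\end{proof}

\section{A lower bound for all proximal methods}

We now let the iterates be chosen freely, with $H=I$. An \emph{$(m,\Gamma)$-method} knows $\Omega$ and $w_0$, makes at most $m$ calls, and returns a point $\hw\in\Omega$. A call is either an evaluation of $F$ at any point, or a PPA step \eqref{ppa} from any point with any step size. The step sizes must sum to at most $\Gamma$ in every run. All choices may be arbitrary measurable functions of the earlier answers and of a random seed.

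\begin{theorem}\label{thm:all}
Let $m\ge1$, $\Gamma>0$ and $\eta>0$. There is a dimension $n$ with the following property. Let $\Omega$ be the closed unit ball of $\R^n$ and $w_0=0$. For every $(m,\Gamma)$-method, there is an affine mapping $F$ with skew-symmetric linear part such that
\[
\mathbb{E}\,\cE(\hw)\ \ge\ \mathbb{E}\max_{w\in\Omega}\ip{\hw-w}{F(w)}\ \ge\ \frac1{4\Gamma}-\eta.
\]
\end{theorem}

Theorem~\ref{thm:explicit} with $\lambda_k\equiv2$, where it reduces to the classical ergodic estimate, gives $\cE(\hw_N)\le1/(4\sum_k\gamma_k)$. Hence the dimension-free minimax rate of $(m,\Gamma)$-methods is exactly $\frac1{4\Gamma}$, and every division of $\Gamma$ into at most $m$ step sizes attains it. For $N+1$ unit steps, the minimax rate is exactly $\frac1{4(N+1)}$.

The proof follows the Krylov subspace approach of Nemirovsky \cite{Nem92}. The new ingredient is a single problem that is hard for all step sizes at once. Let
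\[
\Sigma=\Bigl\{\gamma\in[0,\infty)^m\;\Big|\;\sum_j\gamma_j\le\Gamma\Bigr\},\qquad Q_\gamma(z)=\prod_{j=1}^m(1+\gamma_jz).
\]
For a skew-symmetric matrix $S$ and a vector $b$, put
\[
\cK_\gamma=\{P(S)Q_\gamma(S)^{-1}b\mid P\text{ a real polynomial},\ \deg P<m\}.
\]

\begin{lemma}\label{lem:krylov}
For every $\eta>0$ there are $d$, a skew-symmetric $S\in\R^{d\times d}$ and $b\in\R^d$ with the following property. For each $\gamma\in\Sigma$ there is $w_\gamma$ with $\|w_\gamma\|\le1$ such that
\[
\ip{x-w_\gamma}{Sw_\gamma+b}\ge\frac1{4\Gamma}-\eta\qquad\text{for all }x\in\cK_\gamma\text{ with }\|x\|\le1.
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $T=2\Gamma+(m+2)\delta$ satisfies $\frac1{2T}>\frac1{4\Gamma}-\eta$. Omitting the subscript $\gamma$, define
\[
B(z)=\frac{Q(-z)}{Q(z)(1+\delta z)^{m+1}},\qquad W(z)=\frac{B(z)-1}z.
\]
These rational functions have no poles in $\re z\ge0$. We have $|B(i\omega)|\le(1+\delta^2\omega^2)^{-1}$ and $\tau:=-W(0)=2\sum_j\gamma_j+(m+1)\delta\le T-\delta$.

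Write $I[f]=\frac1{2\pi}\int_\R f(i\omega)\,d\omega$. By Cauchy's theorem, $I[f]=0$ for a rational function $f$ that is $O(|z|^{-2})$ at infinity and has no poles in one of the closed half-planes $\pm\re z\ge0$. For real $P$ with $\deg P<m$, this applies to each of
\[
\frac{P(z)}{Q(-z)(1-\delta z)^{m+1}},\qquad W(z)+\frac1{1+z},\qquad\frac1z\Bigl(W(z)+\frac\tau{1+z}\Bigr).
\]
On the imaginary axis, the first function equals $\overline BP/Q$, and the real part of the third is $(1-\re B)/\omega^2-\tau/(1+\omega^2)$. Also $|B-1|^2\le2(1-\re B)$ there. We conclude that
\begin{equation}\label{ints}
I[\overline BP/Q]=0,\qquad I[\re W]=-\tfrac12,\qquad I[|W|^2]\le\tau\le T-\delta.
\end{equation}

Next we discretize. For an integer $\ell\geq1$, let $Z_\ell=\{ij/\ell\mid j\in\mathbb Z,\ |j|\le\ell^2\}$ and $I_\ell[f]=\frac1{2\pi\ell}\sum_{z\in Z_\ell}f(z)$. Let $\gamma$ range over $\Sigma$ and the coefficient vector of $P$ over the unit sphere; this parameter set is compact. On the imaginary axis, the functions
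\[
\overline BP/Q,\qquad\re W,\qquad|W|^2,\qquad|P/Q|^2(1+\omega^2)^{-m}
\]
are jointly continuous in $\omega$ and the parameters. They are uniformly $O((1+\omega^2)^{-1})$, because $|Q(i\omega)|\ge1$ and $\re W(i\omega)=\im B(i\omega)/\omega$. Hence $I_\ell\to I$ on each of them, uniformly in the parameters. The integral of the last function has a positive minimum over the parameter set. Therefore, by \eqref{ints},
\begin{equation}\label{orth}
\sup_{\gamma\in\Sigma,\ P\ne0}\ \frac{|I_\ell[\overline BP/Q]|}{I_\ell[|P/Q|^2]^{1/2}}\to0\qquad(\ell\to\infty).
\end{equation}

Identify $\R^d$ with the real space of functions $f:Z_\ell\to\mathbb C$ satisfying $f(\bar z)=\overline{f(z)}$, with inner product $I_\ell[f\bar g]$. Multiplication by $z$ is a skew-symmetric operator $S$ on this space. Let $b$ be the constant function $T^{-1/2}$, and let $w_\gamma=T^{-1/2}W$. Then $Sw_\gamma+b=T^{-1/2}B$, and $\cK_\gamma$ consists of the functions $P/Q$. By \eqref{ints}, $\|w_\gamma\|\le1$ for all $\gamma$ once $\ell$ is large. By \eqref{ints} and \eqref{orth},
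\[
\ip{x-w_\gamma}{Sw_\gamma+b}=T^{-1/2}\ip{x}{B}-T^{-1}I_\ell[\re W]\to\frac1{2T},
\]
uniformly over $\gamma\in\Sigma$ and $x\in\cK_\gamma$ with $\|x\|\le1$. Take $\ell$ large.
\end{proof}

To pass to arbitrary methods we rotate the problem at random, so that new directions tried by the method become Gaussian vectors. This idea is the reduction to block Krylov methods of Chewi et al.\ \cite{CDLLN24}; we prove the version that we need.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The first inequality holds because $\|w-w_0\|\le1$ on $\Omega$. For the second, take $d$, $S$ and $b$ from Lemma~\ref{lem:krylov} with $\eta/2$ in place of $\eta$. Let $M>2d(m+1)$, and identify $\R^n$ with $\R^{d\times M}$ under the Frobenius norm. Define
\[
F_0(X)=SX+be_1^T,\qquad F_U=U^{-1}\circ F_0\circ U,
\]
where $U$ is a Haar distributed orthogonal transformation of $\R^n$. Since $\Omega$ is a ball, the answer for $F_U$ at $y$ is $U^{-1}$ applied to the answer for $F_0$ at $Uy$. Fix the seed of the method. By adding evaluations, we may assume that it makes exactly $m$ calls, at points $y_1,\dots,y_m$, with answers $a_1,\dots,a_m$. Put $y_{m+1}=\hw$.

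\emph{Step 1.} We can generate $U$ together with independent standard Gaussian matrices $\Xi_1,\dots,\Xi_{m+1}\in\R^{d\times M}$ so that, almost surely,
\begin{equation}\label{span}
Uy_j\in\operatorname{span}\{\Xi_1,\dots,\Xi_j,\ Ua_1,\dots,Ua_{j-1}\},\qquad1\le j\le m+1.
\end{equation}
To do so, reveal $U$ only on the span $\mathcal V$ of the query points and answers seen so far. At each stage, draw a fresh $\Xi_j$. If $y_j\notin\mathcal V$, send the normalized component of $y_j$ orthogonal to $\mathcal V$ to the normalized component of $\Xi_j$ orthogonal to $U\mathcal V$, which is uniform on the unit sphere of $(U\mathcal V)^\perp$, and enlarge $\mathcal V$. This determines $Uy_j$ and, if $j\le m$, also $Ua_j$. If $Ua_j\notin U\mathcal V$, draw the preimage of its normalized component orthogonal to $U\mathcal V$ uniformly from the unit sphere of $\mathcal V^\perp$, and enlarge $\mathcal V$ again. This determines $a_j$. At the end, complete $U$ uniformly at random.

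By the invariance of Haar measure, a Haar distributed $U$ is, after each such disclosure, conditionally uniform among the orthogonal extensions of the revealed map. So every draw above has the correct conditional law. Relation \eqref{span} follows by induction.

\emph{Step 2.} Let $p$ be the projection of $e_1\in\R^M$ onto the span of the rows of $\Xi_1,\dots,\Xi_{m+1}$. By rotation invariance, $\mathbb E\|p\|^2=d(m+1)/M$. The linear map $\pi(X)=X(e_1-p)\in\R^d$ has norm at most one, and with $c=e_1^T(e_1-p)$ it satisfies
\[
\pi(\Xi_j)=0,\qquad\pi(F_0(X))=S\pi(X)+cb.
\]
Suppose that call $j$ is a PPA step of size $\gamma_j$. Since $\Omega$ is a ball, $(1+\mu_j)Ua_j+\gamma_jF_0(Ua_j)=Uy_j$ for some $\mu_j\ge0$. With $\gamma_j'=\gamma_j/(1+\mu_j)$, this gives
\[
\pi(Ua_j)=(I+\gamma_j'S)^{-1}\Bigl(\frac{\pi(Uy_j)}{1+\mu_j}-\gamma_j'cb\Bigr).
\]
If call $j$ is an evaluation, then $\pi(Ua_j)=S\pi(Uy_j)+cb$, and we put $\gamma_j'=0$. By \eqref{span} and induction on $j$, the vectors $\pi(Ua_1),\dots,\pi(Ua_j)$ and $\pi(Uy_{j+1})$ all have the form
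\[
P(S)\prod_{i\le j}(I+\gamma_i'S)^{-1}b,\qquad\deg P<j.
\]
In particular $\pi(U\hw)\in\cK_{\gamma'}$, where $\gamma'\in\Sigma$, and $\|\pi(U\hw)\|\le1$.

\emph{Step 3.} Take $w=U^{-1}(w_{\gamma'}e_1^T)\in\Omega$. Since $\|(U\hw)e_1-\pi(U\hw)\|\le\|p\|$, Lemma~\ref{lem:krylov} gives
\[
\ip{\hw-w}{F_U(w)}=\ip{(U\hw)e_1-w_{\gamma'}}{Sw_{\gamma'}+b}\ge\frac1{4\Gamma}-\frac\eta2-(\|S\|+\|b\|)\|p\|.
\]
Choose $M$ so that $(\|S\|+\|b\|)\sqrt{d(m+1)/M}<\eta/2$; this choice does not depend on the method. The gap, averaged over $U$ and the seed, then exceeds $\frac1{4\Gamma}-\eta$. By Fubini's theorem, some fixed $U$ has the required property.
\end{proof}

\section{Concluding remarks}

The rate $\frac1{2\lambda N+4}$ of \cite{GY19} is a limitation of uniform averaging and not of the relaxed PPA iterates. One modified weight gains $2\sqrt{\lambda(2-\lambda)N}+O(1)$ in the denominator. Optimized weights gain a further term of order $\log N$, and no output rule gains more than this order. In particular, the leading term $2\lambda N$ can be raised only by changing the iterates, and then $4(N+1)$ is the exact limit. Our lower bounds use problems whose dimension grows with the number of calls, and whose Lipschitz constants are not bounded in advance. We have not determined the coefficient of $\log N$, nor the best rates in a fixed dimension.

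\end{document}
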